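# Hartigan's K-Means Versus the Information-Theoretic Limit – Is Local Search Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Irrelevant features can freeze Lloyd's algorithm at almost any partition, while Hartigan's method is observed to keep working. We determine exactly how many such features Hartigan's method tolerates when it visits the items with the smallest margins first. Consider $n$ items drawn from two unit-variance Gaussians centered at $\pm\mu$, with $m\ge n^{1+\varepsilon}$ irrelevant features. We prove that one run from a random bisection returns the true partition with high probability whenever $m\le(1-\varepsilon)\,n\|\mu\|^4/(2\log n)$. No estimator can improve the constant 2. The run uses no spectral step, restart, tuning parameter or uphill move. The proof shows that greedy selection amplifies the chance correlation of the initial partition with the truth at a rate quadratic in the signal-to-noise ratio.

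## 1 Introduction

$K$-means asks for a partition of the data in which items lie close to the centroids of their clusters. It is usually optimized by Lloyd's algorithm [Lloyd, 1982], which sends every item to its nearest centroid and then recomputes the centroids. Hartigan's method [Hartigan, 1975] instead moves one item at a time, whenever the move lowers the cost. Its local minima form a subset of Lloyd's [Telgarsky and Vattani, 2010].

The difference is most pronounced in high dimension. Slonim, Aharoni and Crammer [Slonim *et al.*, 2013] proved that enough irrelevant features make a random partition a fixed point of Lloyd's algorithm. In their simulations, Hartigan's method still found the true clusters. Lederman *et al.* [2026] recently proved that, for two sufficiently separated Gaussians, Hartigan's method has no incorrect fixed point. With $n$ items, $m$ irrelevant features and centers $\pm\mu$, put $r^2=n\|\mu\|^4/m$. Their condition then amounts to $r^2\gtrsim n^2$.

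The statistical limit is far lower. For $m\gg n\log n$, exact recovery becomes possible at $r^2=2\log n$ [Ndaoud, 2022]. This threshold is attained by spectral methods [Ndaoud, 2022; Abbe *et al.*, 2022] and by semidefinite programming [Chen and Yang, 2021]. Guarantees for local methods have needed an informative start [Lu and Zhou, 2016], a dimension below the sample size [Wu and Zhou, 2021], or, in graph bisection, a signal polynomially above the limit [Carson and Impagliazzo, 2001].

Here, we show that Hartigan's method reaches the threshold $r^2=2\log n$ itself, starting from a random bisection. We keep its update rule and specify its scanning order: the items with the smallest margins go first. Similar orders appear in [Kernighan and Lin, 1970; Dhillon *et al.*, 2002], where uphill moves are also allowed. To our knowledge, this is the first proof that descent on the $K$-means cost from a random start attains a sharp recovery threshold in high dimension. We also obtain the optimal error exponent in a range below the threshold.

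## 2 Lloyd's Algorithm

Let $K=2$ and let $n$ be even. The data are
$$x_i=z_i\mu+\xi_i\in\mathbb R^{m+1},\qquad i=1,\dots,n,$$
where the $z_i$ are uniform signs and the $\xi_i$ are standard Gaussian vectors, all independent. Both algorithms are rotation invariant, so we take $\mu$ along the first axis. The other $m$ features are irrelevant. Write
$$\Delta=\|\mu\|,\qquad r=\Delta^2\sqrt{n/m},\qquad L=\sqrt{\log n}.$$
Throughout, $\varepsilon\in(0,1)$ is fixed, $m\ge n^{1+\varepsilon}$ and $r\ge L$. "W.h.p." means with probability tending to one as $n\to\infty$. Errors are counted up to exchanging the two clusters.

The cost of a partition is $D=\frac1{2n}\sum_c\sum_{i\in c}\|x_i-v_c\|^2$, where $v_c$ is the centroid of cluster $c$. Let $X$ have rows $x_i$, let $\Delta a$ be its first column, and let $\Xi$ hold the other columns. Define
$$W=\frac{\Xi\Xi^\top-mI}{\sqrt{mn}},\qquad Y=\frac{XX^\top-mI}{\sqrt{mn}}=W+\frac rn aa^\top,\qquad M=PYP,\tag{1}$$
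where $P=I-\mathbf 1\mathbf 1^\top/n$. A bar denotes the mean of a vector. Standard Gaussian bounds [Vershynin, 2018] give, w.h.p.,
$$\|W\|\le3,\qquad \max_i|a_i-z_i|\le L^2/\Delta,\qquad |\bar a|,|\bar z|\le\sqrt{L/n}.\tag{2}$$
With a union bound, they also show that every $\ell\times\ell$ principal submatrix of $W$ has norm at most $C\sqrt{(\ell/n)\log(en/\ell)}$.

The *margin* of an item $x_i$ in cluster $c$ is $\|x_i-v_{c'}\|^2-\|x_i-v_c\|^2$, where $c'$ is the other cluster. Lloyd's algorithm, batch or online, moves only items with negative margin. The following is a quantitative form of Theorem 5.4 of [Slonim *et al.*, 2013].

**Observation 2.1** *If $r^2\le m/(\log n)^4$, a uniformly random bisection is w.h.p. a fixed point of Lloyd's algorithm.*

**Proof:** Encode the bisection by $\sigma\in\{\pm1\}^n$. The margin of item $i$ is
$$\tfrac4n\big(m+\sqrt{mn}\,\sigma_i(M\sigma)_i\big).\tag{3}$$
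Since $\sigma$ is independent of the data, w.h.p. $\max_i|(M\sigma)_i|=O((1+r/\sqrt n)\log n)=o(\sqrt{m/n})$. ■

## 3 Hartigan's Method

For a partition $\sigma$, the cost $D$ is a decreasing affine function of
$$J(\sigma)=\sigma^\top M\sigma/\sigma^\top P\sigma.$$
The quadratic form $M-J(\sigma)P$ vanishes at $\sigma$. Evaluating it after one sign change shows that Hartigan's method moves item $i$ if and only if
$$\sigma_i\big[(M\sigma)_i+J\bar\sigma\big]<M_{ii}+J/n.\tag{4}$$
For a singleton, equality holds and no move is made. The term $m$ that freezes Lloyd's algorithm in (3) is absent from (4).

The order of the visits is free. It is random in [Slonim *et al.*, 2013], and is rearranged for speed in [Raff and Slawinski, 2026]. We use the order in Fig. 1. Once the Gram matrix is available, a sweep takes $O(n^2)$ operations.

```
Input
   Items x_1, ..., x_n.
Output
   A Hartigan local minimum with two clusters.
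Initialization
   Draw a uniformly random bisection.
Main Loop
   Repeat until a sweep moves nothing:
      Mark all items unvisited.
      While unvisited items remain:
         In each cluster that has any, select the
            unvisited item with the smallest margin.
         Visit the selected items in turn, and move
            each one if this lowers D.
```
*Figure 1: Hartigan's method with a greedy scan.*

## 4 Hartigan's Method at the Recovery Threshold

We first recall the lower bound, Theorem 2 of [Ndaoud, 2022].

**Theorem 4.1 (Ndaoud)** *Let $r_n=\Delta^2/\sqrt{\Delta^2+(m+1)/n}$, and let $\Phi$ be the standard normal distribution function. For every estimator, the worst-case expected number of errors, over $z$ and $\|\mu\|\ge\Delta$, is at least $cn\,\Phi(-(1+o(1))r_n)$.*

When $r^2$ is of order $\log n$, we have $r_n\sim r$, and this bound is $ne^{-(1+o(1))r^2/2}$. It diverges if $r^2\le(2-\varepsilon)\log n$. Our main result matches it.

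**Theorem 4.2** *Let $m\ge n^{1+\varepsilon}$ and $r^2\ge(\frac32+\varepsilon)\log n$. Then w.h.p. the output of Fig. 1 has at most $ne^{-(1-o(1))r^2/2}$ errors.*

*If $r^2\ge(2+\varepsilon)\log n$, then w.h.p. the output is the true partition and the global minimum of $D$. If also $r\le n$, it is reached in $O(\log n/\log\log n)$ sweeps.*

**Corollary 4.3** *If $(2+\varepsilon)\log n\le r^2\le m/(\log n)^4$, then w.h.p., from the same random bisection, Lloyd's algorithm makes no move and Fig. 1 makes no error.*

The following heuristic explains the constants. Let $t$ be the fraction of items moved, and let $h(t)/r$ be the correlation of the current partition with the truth. Margins fluctuate like Brownian paths, and an item is moved when its path meets a selection boundary. The signal shifts misplaced items toward this boundary by $h$, and correctly placed items away from it by $h$.

A path that narrowly misses the boundary survives for a further time $x$ with probability proportional to $x^{-1/2}$. This suggests
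$$h(t)\approx h(0)+2r\int_0^t\frac{h(s)\,ds}{\sqrt{2\pi(t-s)}},$$
whose solution grows like $e^{2r^2t}$. At $r^2=2\log n$, a correlation of $n^{-1/2}$ thus becomes large by time $1/8$. We will see that improving moves last until at least time $1/6$.

Particle systems with this kind of selection have known hydrodynamic limits [Carinci *et al.*, 2014; Atar, 2020]. Those limits do not see a signal of size $n^{-1/2}$. We reach that scale by counting near misses through a change of measure.

## 5 Theoretical Analysis

Assume $r^2\ge(\frac32+\varepsilon)\log n$, and set
$$\lambda=(3+\varepsilon)\log n,\qquad\eta=L^{-100}.$$
We fix a small constant $\tau>0$, which tends to zero at the end. The symbol $\delta$ denotes any quantity that is $O(n^{-c})$ for some $c>0$. It may change between occurrences and absorbs powers of $L$. A quantity is *negligible* if it is smaller than every power of $1/L$.

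**The forced sweep:** Fix the initial bisection $\sigma^0$ and multiply each $x_i$ by $\sigma^0_i$. This preserves the law of the data. Through Proposition 5.9, $W$ denotes the correspondingly conjugated matrix. Put $p_i=-\sigma_i^0a_i$ and $y_i=-\sigma_i^0z_i$.

We first study the sweep in which both selected items are always moved. Time runs over the multiples of $2/n$ in $[0,1/6]$, and all lengths of time are rounded to this grid. Let $U_t$ be the set of $(1-t)n$ unvisited items, and let $\omega_t=2\mathbf 1_{U_t}-\mathbf 1$. Define
$$h_t=-\frac rn\,p\cdot\omega_t=h_0+\frac{2r}n\sum_{i\notin U_t}p_i,\qquad g_i(t)=-(W\omega_t)_i+p_ih_t.\tag{5}$$
By (3), the item selected in each cluster, the *winner*, is the member of $U_t$ with the largest score $g_i(t)$. Also, $J\ge h_t^2/r-3$.

Negating $p$ negates $h$ and preserves the scores, so it suffices to treat the outcome $h_0>0$. The correctly placed items are then those with $y_i=-1$. Let $T$ be the first time at which $h\le0$ or $h\ge L^{0.2}\sqrt r$, or the last grid time if there is none. Our goal is to show that $h_T\ge L^{0.2}\sqrt r$. We may assume $T>0$, so that $h_t/r=o(1)$ for $t\le T$.

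**Scores as Gaussian paths:** Apply Gram–Schmidt to the vectors $\omega_l$, obtaining the columns $f_l$ of a matrix $F$. The span of $\{f_s:s\le l\}$ consists of the vectors that are constant on $U_l$ and on each moved pair. Let $\Pi_l$ project onto its orthogonal complement.

The vector $\kappa_t=F^\top\omega_t/\sqrt n$ is deterministic. It vanishes for $l>t$, and
$$\kappa_t(0)=1-2t,\qquad\kappa_t(l)=2(1-t)\psi_l\ \ (0<l\le t),\qquad\psi_l^2=\frac1{1-l}-\frac1{1-l+2/n}.$$
Let $G$ be a standard Gaussian vector indexed by time, with law $\gamma$. Its *path* is
$$u(t)=\langle\kappa_t,G\rangle=(1-2t)G(0)+2(1-t)B\big(\tfrac t{1-t}\big),\tag{6}$$
where $B$ is a Brownian motion. This is the stationary process with covariance $1-2|t-s|$ [Slepian, 1961]. Two facts follow from these formulas.

* **(F1)** On an interval of length $x$, the path varies by more than $x^{0.49}$ with probability at most $C\exp(-cx^{-0.02})$.
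* **(F2)** Adding a Lipschitz function $\varphi$ to the path amounts to translating $G$ by a vector $\zeta$ with $\|\zeta\|^2\le C(\varphi(0)^2+\int\varphi'^2)$. In particular, adding a constant $x$ changes any probability by at most $C|x|$. If $\varphi(0)=0$ and $\varphi$ is $\Lambda$-Lipschitz, every coordinate of $\zeta$ is $O(\Lambda/\sqrt n)$.

**Lemma 5.1** *On an enlarged probability space, there is a standard Gaussian matrix, independent of $(p,y)$, with rows $G_i$, row paths $u_i$ and columns $G^l$, such that w.h.p. the following hold.*

*(a) If $N$ has columns $\Pi_lG^l$, then $WF=-(N+FN^\top F)/\sqrt n+E$ with $\|E\|\le\delta$.*

*(b) There are numbers $\nu_t\ge-2\sqrt t-o(1)$ such that all but $\delta n$ items, called regular, satisfy*
$$|g_i(t)-\nu_t-u_i(t)-y_ih_t|\le\delta\quad\text{whenever }t<T,\ i\in U_t.$$

*(c) $|\sigma^0\cdot W\omega_t|\le\delta n$ for all $t$.*

**Proof:** We use Gaussian conditioning, as in [Bolthausen, 2014]. Fix $(p,y)$. For successive $l$, expose $\Xi^\top f_l$ and then $\Xi e_l$, where the $e_l$ are obtained from the $\Xi^\top f_l$ by Gram–Schmidt. This determines $Wf_l$, and hence the next column of $F$.

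The part of $\Xi$ orthogonal on both sides to the exposed directions remains standard Gaussian. Therefore
$$\Xi e_l=\chi_lf_l-\Pi_lG^l.$$
Here $\chi_l^2$ is chi-square with $m-O(n)$ degrees of freedom. The vector $G^l$, completed by independent Gaussians in $\ker\Pi_l$, is standard and independent of the past.

For fixed $x,x'$, successive conditioning gives $\mathbb E\exp(x'\cdot Nx)\le\exp(\|x\|^2\|x'\|^2/2)$. Hence w.h.p. $\|N\|\le C\sqrt n$, and $\|Nx\|\le(1+o(1))\sqrt n\|x\|$ for any $n$ prescribed vectors $x$. With $\chi=\operatorname{diag}(\chi_l)$,
$$\Xi\Xi^\top F=(F\chi-N)(\chi-N^\top F).$$
Since $|\chi_l^2-m|\le n+CL\sqrt m$ w.h.p., this gives (a). Thus
$$-W\omega_t=N\kappa_t+FN^\top F\kappa_t-\sqrt nE\kappa_t.\tag{7}$$

For $i\in U_t$, the first term is $u_i(t)-\sum_l\kappa_t(l)\bar G^l$, where $\bar G^l$ is the mean of $G^l$ over $U_l$. These means are independent $N(0,1/|U_l|)$ variables, so the sum is $\delta$.

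The second term lies in the span of $\{f_l:l<t\}$, so it has a constant value $\nu_t$ on $U_t$. The vector $x=F^\top\mathbf 1_{U_t}$ is deterministic with squared norm $|U_t|$, and $Nx\perp\mathbf 1$. Consequently,
$$|\nu_t|=\frac{|Nx\cdot\omega_t|}{\sqrt n\,|U_t|}\le(1+o(1))\frac{\|P\omega_t\|}{\sqrt{|U_t|}}=(2+o(1))\sqrt t.$$

For the third term, split the partial sums $\sum_{0<l\le t}\psi_lE_{il}$ into dyadic intervals. This gives $\sum_i\max_t(E\kappa_t)_i^2\le C(\log n)^2\|E\|^2$, and Markov's inequality leaves only $\delta n$ exceptional items. Finally, $|p_i-y_i|h_t\le L^{2.2}(n/m)^{1/4}=\delta$. This proves (b).

For (c), note that $\sigma^0$ is orthogonal to every $f_l$. In (7), the first term therefore contributes an $N(0,n)$ variable, the second contributes zero, and the third at most $\delta n$. ■

For any function $\beta$, let
$$A_t(\beta)=\{G:u(s)<\beta(s)\text{ for all }0\le s<t\}.$$
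A path is *stopped* when it first reaches $\beta$. For a profile $\varphi\ge0$, take $\zeta$ from (F2) and set its coordinates to zero from time $t$ on. Define the *response*
$$R_t(\beta,\varphi)=\frac d{dx}\gamma\big(A_t(\beta+x\varphi)\big)\Big|_{x=0}=-\int_{A_t(\beta)}\langle\zeta,G\rangle\,d\gamma .$$
The function being differentiated is log-concave, because $A_t(\beta)$ is convex [Prékopa, 1973]. Hence, if $\gamma(A_t(\beta))\ge\frac12$ and $x>0$,
$$\gamma\big(A_t(\beta+x\varphi)\setminus A_t(\beta)\big)\ge\rho\quad\Longrightarrow\quad R_t(\beta,\varphi)\ge\rho(1-\rho)/x.\tag{8}$$

In each cluster, let $\theta(t)$ be the winning score minus $\nu_t$. From now on,
$$\alpha=\theta-h,\qquad\beta=\theta+h,\qquad d_t=\gamma\big(A_t(\beta)\setminus A_t(\alpha)\big).$$
Superscripts distinguish the two clusters when needed.

**Lemma 5.2** *W.h.p., for all $t\le T$ and both clusters,*
$$\gamma(A_t(\beta))=1-t+\tfrac12d_t\pm\delta,\quad\gamma(A_t(\alpha))=1-t-\tfrac12d_t\pm\delta,\quad\frac{h_t}r=\frac{d_t^{(1)}+d_t^{(2)}}2\pm\delta.\tag{9}$$
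*Moreover, $\alpha\ge0.96$ before time $T$. For any polynomially many prescribed profiles,*
$$-\sum_{i\in U_t,\ y_i=-1}\langle\zeta,G_i\rangle=\frac n4\big(R_t(\beta^{(1)},\varphi)+R_t(\beta^{(2)},\varphi)\big)\pm\delta n\|\zeta\|.\tag{10}$$

**Proof:** Cut time into $n^{0.1}$ equal cells. By (F1), w.h.p. no $u_i$ varies by more than $n^{-0.04}$ in a cell. For such paths, any set $A_t(\cdot)$ lies between two orthants in the values of $u$ at the starts of the cells. Their thresholds are the cellwise minima of the boundary before $t$, shifted by $\pm n^{-0.04}$. By (F2), their measures differ by $\delta$.

These orthants have VC dimension $n^{0.1}$. Divide the items into four groups by initial cluster and by $y_i$, each of size $n/4\pm\delta n$. In each group, the empirical measure of $A_t(\cdot)$ is then within $\delta$ of its Gaussian measure, simultaneously for all times and all boundaries. The same holds for the mean of $\langle\zeta,G\rangle\mathbf 1_{A_t(\cdot)}$, with error $\delta\|\zeta\|$. To see this, add $\langle\zeta,G\rangle$ as one more coordinate and integrate over its levels up to $L^2\|\zeta\|$.

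By Lemma 5.1(b), a regular item with $y_i=-1$ belongs to $U_t$ if $G_i\in A_t(\beta-\delta)$, and only if $G_i\in A_t(\beta+\delta)$. For $y_i=1$, replace $\beta$ by $\alpha$. This gives (10). Counting the unvisited items and using (5) gives (9). Finally, for $t<T$,
$$\Phi(\alpha(t))\ge\gamma(A_{t+2/n}(\alpha))\ge\tfrac56-o(1),$$
and $\Phi(0.96)<\frac56$. ■

**Near misses:** An item $i\in U_t$ with $y_i=-1$ is a *near miss* if $g_i(s)+2|p_i|h_s$ reached the winning score of its cluster at some $s<t$. Let $X_t$ be the number of near misses.

We use two kinds of profile at time $t$, always with $\varphi(0)=0$.

* The *ramp* is $0$ until $t-2w$, rises linearly to $1$ at $t-w$, and then stays at $1$. Here $L^{-3}\le w\le w_0$, for a small absolute constant $w_0$.
* The *exponential* is $\varphi(s)=(e^{-\lambda(t-s)}-e^{-S})_+$, for a large constant $S$.

Their Lipschitz constants on $[0,t]$ are $\Lambda=1/w$ and $\Lambda=\lambda$. Let $R$ be the smaller of the two clusters' responses $R_t(\beta,\varphi)$.

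**Lemma 5.3** *W.h.p., for all $t\le T$, all these profiles and all $0<H\le\Lambda^{-4}$ such that $h\ge H\varphi$ before time $t$,*
$$X_t\ge(1-o(1))\,nH\big(R-C\Lambda^2\sqrt H-\delta\big)-L^5.$$

**Proof:** Fix $(p,y)$, $t$, $\varphi$, and a multiple $x\le3\Lambda^{-4}$ of $1/n$. Put $U^-=\{i\in U_t:y_i=-1\}$. Let $\mathcal N\subset U^-$ consist of the items for which $g_i(s)+x\varphi(s)$ reached the winning score at some $s<t$.

For $I\subset U^-$, let $V$ have columns $\zeta_l\Pi_l\mathbf 1_I$, and put
$$\Theta=-\frac x{\sqrt n}(VF^\top+FV^\top).$$
For $l<t$ we have $\Pi_l\mathbf 1_I=\mathbf 1_I-\frac{|I|}{|U_l|}\mathbf 1_{U_l}$. This vector is orthogonal to $\omega_s$ when $l\ge s$, while $f_l$ is constant on $U_s$ when $l<s$. Hence, for $s<t$,
$$-\Theta\omega_s=x\varphi(s)\mathbf 1_I+\text{constant}\qquad\text{on }U_s.$$
If $I\cap\mathcal N=\emptyset$, the matrices $W$ and $W+\Theta$ therefore produce the same winners before time $t$.

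Given the sequence of winners and $I$, the matrix $\Theta$ is fixed. Let $\pi$ be the density of $W$. Choose $I$ by including each member of $U^-$ independently with probability $\rho=1/\log n$. Translating by $\Theta$ and summing over all sequences of winners gives
$$\mathbb E_W\,\mathbb E_I\Big[\mathbf 1_{I\cap\mathcal N=\emptyset}\,\frac{\pi(W+\Theta)}{\pi(W)}\Big]\le1.\tag{11}$$
By Markov's inequality, w.h.p. the inner expectation is at most $n^5$ for all $O(n^3)$ choices of $(t,\varphi,x)$.

We next bound the density ratio. The Wishart formula is
$$\log\pi(W)=\tfrac{m-n-1}2\log\det\big(\mathrm{Id}+\sqrt{n/m}\,W\big)-\tfrac{\sqrt{mn}}2\operatorname{tr}W+\text{constant}.$$
On $\|W\|\le4$, its gradient is $-\frac n2W$, up to an error of operator norm $\delta n$.

The staircase matrix with columns $\mathbf 1_{U_l}$ has nuclear norm $O(n\log n)$, by dyadic decomposition into all-ones blocks. By (F2), the nuclear norm of $V$ is therefore at most $C\Lambda\sqrt n\log n$. Also $\|V\|_F^2\le C\Lambda^2|I|$, so $\|\Theta\|\le1$. Each column of $FN^\top F$ is orthogonal to the corresponding column of $V$. Lemma 5.1(a) now gives
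$$\log\frac{\pi(W+\Theta)}{\pi(W)}\ge-x\langle N,V\rangle-Cx^2\Lambda^2|I|-\delta xn.$$
Here $\langle N,V\rangle=\sum_{i\in I}\langle\zeta,G_i\rangle-|I|\sum_l\zeta_l\bar G^l$, and the last sum is $\delta$.

The event $I\cap\mathcal N=\emptyset$ has probability $(1-\rho)^{|\mathcal N|}$. Apply Jensen's inequality conditionally on it, and use the bound $n^5$. We obtain
$$(1+o(1))|\mathcal N|\ge-x\sum_{i\in U^-\setminus\mathcal N}\langle\zeta,G_i\rangle-Cx^2\Lambda^2n-\delta xn-5L^4.$$
If $|\mathcal N|\le xn\|\zeta\|$, Cauchy–Schwarz shows that restoring $\mathcal N$ changes the sum by at most $Cn\Lambda^2\sqrt x$. Then (10) gives
$$|\mathcal N|\ge(1-o(1))\tfrac{xn}2\big(R-C\Lambda^2\sqrt x-\delta\big)-5L^4.$$
Otherwise the same bound holds because $R\le\|\zeta\|$.

Take $x$ to be $2H\min_i|p_i|$, rounded down to a multiple of $1/n$. Then $|\mathcal N|\le X_t$, and the rounding costs $O(\Lambda)$. ■

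**Proposition 5.4** *Put $b_t=h_0/2$ for $t\le\tau$, and $b_t=-3rL/\sqrt n$ afterwards. Outside an event whose probability tends to zero as $n\to\infty$ and then $\tau\to0$, we have $h_0\ge\tau^{1/5}r/\sqrt n$ and $h_t\ge b_t$ for all $t\le T$. Under the hypotheses of Lemma 5.3, we also have*
$$h_t\ge b_t+(2-o(1))\,rH\big(R-C\Lambda^2\sqrt H-\delta\big).\tag{12}$$

**Proof:** The bound on $h_0$ follows from the central limit theorem. Let $Z_t$ be the sum of $p_i$ over all moved items and all near misses at time $t$. By (5),
$$h_t=h_0+\tfrac{2r}n\big(Z_t+(1+o(1))X_t\big).$$
It suffices to show that
$$|Z_t|\le\tau^{1/5}\sqrt n/8\quad(t\le\min(\tau,T)),\qquad|Z_t|\le L\sqrt n\quad(t\le T).\tag{13}$$

First consider a decoupled model, in which the starting value $h_0$ in the recursion (5) is computed from an independent copy of $p$. Condition on $W$, $h_0$ and all the $|p_i|$, which are at most $2$ w.h.p. Each selection can be made as follows. Score every item whose sign is hidden as if that sign were positive. Reveal the sign of the top item, and repeat until the top item's sign is already known.

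The revealed items are exactly the moved items and the near misses, and each revealed sign is a fair coin. An item revealed to be positive is moved at once. So w.h.p. at most $3\tau n$ signs are revealed by time $\tau$. By Kolmogorov's inequality, (13) fails with probability $O(\tau^{3/5})+o(1)$.

To transfer this to the true model, run the selections while reading as few $p_i$ as possible. Give each unread item the optimistic value $1+L^2/\Delta$, and read the top item until the top item has already been read. On (2), this reproduces the sweep and determines $Z_t$.

A regular item with $\max u_i<0.9$ is never read before $T$, because $\alpha\ge0.96$. Hence w.h.p. at least $cn$ items remain unread. We may therefore abort the procedure after $(1-c)n$ readings.

Given the totals $\sum y_i$ and $\sum(p_i-y_i)$, the pairs $(y_i,p_i)$ are exchangeable. The adaptively read pairs thus have the same joint law with the totals as the first pairs of a fixed list. Let $q_j$ be the joint binomial–Gaussian density of the totals of $j$ pairs. Relative to the decoupled model, the totals and the first $(1-c)n$ pairs have density
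$$q_{cn}(\text{totals}-\text{partial totals})/q_n(\text{totals}).$$
This ratio is bounded when the totals lie within any fixed number of standard deviations. Letting $n\to\infty$, then $\tau\to0$, and then that number tend to infinity proves (13). ■

**Lower bounds on the response:** We first give a rough bound that needs no regularity of the earlier values of $h$. It rests on the fact that the boundary cannot fall abruptly.

**Lemma 5.5** *Let $t\le T$, $L^{-3}\le w\le\min(w_0,t^3)$ and $h_t\le rw^3$. In each cluster, $\gamma(A_{t-w}(\beta)\setminus A_t(\beta))\ge w/2$. The paths of $A_{t-w}(\beta)$ that reach $\beta+Cw^{0.49}$ during $[t-w,t)$ have measure at most $\exp(-w^{-0.01})$.*

**Proof:** Fix a large absolute constant $Q$. By (9), $d_t\le2w^3+\delta$. For $w/Q\le x\le t$, it follows that
$$x/2\le\gamma\big(A_{t-x}(\beta)\setminus A_t(\beta)\big)\le3x.\tag{14}$$
The lower bound uses $d_{t-x}\ge0$. The upper bound holds because $\alpha$ and $\beta$ together stop a mass of $2x\pm\delta$.

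For $j\ge-1$, put
$$x_j=Q^jw,\qquad o_j=x_{j+2}^{0.49},\qquad\ell_j=\min_{[t-x_{j+1},\,t-x_j)}\beta,\qquad\ell=\min_{[t-x_{-1},\,t)}\beta.$$
We use those $j$ for which $x_{j+2}$ is below both $t$ and a small absolute constant. By (F1), outside a set of measure $x_j/10$, a path stays within $o_j$ of $u(t)$ on $[t-x_{j+2},t]$.

Consider the density of $u(t)$ restricted to $A_{t-x_{j+1}}(\beta)$. It is nonincreasing on $(0,\infty)$. Indeed, the covariances are positive, so the conditional probability of survival decreases with $u(t)$. Recall that $\beta\ge0.96$, and compare two intervals.

* Nonexceptional paths stopped in $[t-x_{j+1},t-x_j)$ end in $[\ell_j-o_j,\ell_{j+1}+o_j]$. By (14), this interval carries mass at least $(Q/2-4)x_j$.
* Nonexceptional paths ending in $(\ell+o_j,\ell_j-o_j)$ are stopped in $[t-x_j,t)$. This interval carries mass at most $4x_j$.

Whether or not the second interval is empty, monotonicity of the density gives
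$$\ell_j-\ell\le2o_j+Q^{-0.9}(\ell_{j+1}-\ell)_+ .$$
At the last scale, a mass of at least $ct$ reaches the level $\ell_{j+1}$, so that level is $O(\sqrt{\log(1/t)})$. Iterating and using $w\le t^3$,
$$\ell_0-\ell\le Cw^{0.49}+C(w/t)^{0.9}\sqrt{\log(1/t)}\le C'w^{0.49}.$$

Some nonexceptional path is stopped in $[t-x_{-1},t)$. It survived the preceding interval, so $\ell_{-1}\ge\ell-2o_{-1}$. Thus $\beta\ge\ell-2o_{-1}$ on $[t-w,t)$. On the same interval, every nonexceptional path of $A_{t-w}(\beta)$ is at most $\ell_0+2o_{-1}$. The exceptional measure is bounded by (F1). ■

**Corollary 5.6** *Let $t\le T$, $L^{-3}\le w\le\min(w_0,t^3)$ and $0<H\le w^{10}$. If $h\ge H$ on $[t-2w,t)$, then*
$$h_t\ge\min\big(rw^3,\ b_t+c\,rw^{0.51}H\big).$$

**Proof:** Suppose $h_t\le rw^3$. By Lemma 5.5, raising $\beta$ by $Cw^{0.49}$ times the ramp saves a mass of at least $w/3$. Then (8) gives $R\ge cw^{0.51}$, and (12) applies. ■

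The sharp constant comes from a second bound, which holds at most times. Divide time into *blocks* of length $L^{-1.9}$.

**Lemma 5.7** *There is a deterministic collection of $O_\tau(L^{1.5})$ bad blocks with the following property. Suppose that $\tau/2\le t\le T$, that $h<\eta$ before time $t$, and that $[t-S/\lambda,t]$ meets no bad block. Then the exponential profile satisfies*
$$R\ge(1-\epsilon_S-o(1))/\sqrt{2\lambda},$$
*where $\epsilon_S\to0$ as $S\to\infty$.*

**Proof:** Define $\theta^*$ recursively so that it stops a mass of exactly $2/n$ at each time. This is a discrete inverse first-passage boundary (cf. [Ekström and Janson, 2016]).

We claim that $\theta^*$ is nonincreasing. Suppose this holds through time $s$. Take a path that survives through $s$ and exceeds $\theta^*(s)$ at the next step. Shifted one step back in time, it is stopped by $\theta^*$ exactly at $s$. By stationarity, such paths have mass at most $2/n$. Hence $\theta^*(s+2/n)\le\theta^*(s)$.

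On $[\tau/4,1/6]$, the boundary $\theta^*$ is positive and is bounded above in terms of $\tau$. Call a block in this range bad if $\theta^*$ falls by more than $L^{-1.5}$ across it. There are $O_\tau(L^{1.5})$ bad blocks.

*The response of $\theta^*$.* Put $x=L^{-1.25}$, and consider a path stopped at $s\in(t-S/\lambda,t)$. Outside a set of negligible total measure, its last increment is at most $L^{-2}$ and $|G(0)|+|B(\frac s{1-s})|\le L^{0.1}$. Both conditions are determined at time $s$.

By (6), the path then stays below $\theta^*+x\varphi$ until $t$, provided the subsequent increments of $2(1-s)B$ stay below $x\varphi(s)-CL^{-1.5}$. These increments are independent of the past and have total variance $(4+o(1))(t-s)$. By the reflection principle, the probability is at least
$$(1-o(1))\frac{x\varphi(s)}{\sqrt{2\pi(t-s)}},$$
uniformly for $\lambda(t-s)$ in compact subsets of $(0,S)$. Summing over $s$ and applying (8),
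$$R_t(\theta^*,\varphi)\ge(1-o(1))\int_0^{S/\lambda}\frac{e^{-\lambda v}-e^{-S}}{\sqrt{2\pi v}}\,dv=\frac{1-\epsilon_S-o(1)}{\sqrt{2\lambda}}.$$

*Comparison with $\beta$.* We adapt the uniqueness argument of [Loynes, 1970]. By (9), $|\gamma(A_s(\beta))-(1-s)|\le\eta$ for $s\le t$. Cut $[0,t)$ into cells of length $\eta^{1/2}$. Outside a negligible set, paths vary by at most $\eta^{1/5}$ in each cell.

For $v\in[0,\eta^{1/10}]$, call a cell ambiguous if the minima of $\beta$ and $\theta^*+v$ on it differ by at most $\eta^{1/5}$. By averaging, we can choose $v$ so that the ambiguous cells have total length at most $2\eta^{1/10}$.

Consider the first cell in which a nonexceptional path reaches either boundary. Unless the cell is ambiguous, the path is stopped there by the boundary with the smaller minimum. In each cell, $\beta$ stops a mass of at most the cell length plus $2\eta$. In any union of cells, $\theta^*+v$ stops at most the total length plus $Cv$, by (F2). The two boundaries together therefore stop a mass of at most $t+C\eta^{1/10}$.

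Each boundary alone stops at least $t-C\eta^{1/10}$. It follows that
$$\gamma\big(A_t(\beta)\,\triangle\,A_t(\theta^*)\big)\le C\eta^{1/10}.$$
By Cauchy–Schwarz, the two responses differ by at most $C\lambda\eta^{1/20}=O(L^{-3})$. ■

Lemma 5.7 stops applying once $h$ reaches $\eta$. We must show that the signal is not lost at that moment.

**Lemma 5.8** *Suppose that $r\le L^{1.1}$ and that $h$ first reaches $\eta$ at time $t_1\le T$. Then $t_1\ge cL^{-0.3}$, and*
$$h_t\ge e^{-\sqrt L}\qquad\text{for }t_1\le t\le\min(T,\,t_1+2L^{-1.9}).$$

**Proof:** Put $w=L^{-2.3}$. For $t\le t_1$, let $H_t=\max_{s<t}h_s$. Let $\zeta$ represent $2H_t$ times the ramp, which in this proof need not vanish at time zero. Then
$$A_t(\beta)\cap A_{t-w}(\alpha)\subset A_t(\alpha)+\zeta.$$
Translation by $\zeta$ preserves $A_{t-2w}(\alpha)$. The set $\mathcal D=A_{t-2w}(\alpha)\setminus A_t(\alpha)$ has measure at most $5w$, and the Neyman–Pearson lemma gives $\gamma(\mathcal D+\zeta)\ge\Phi(\Phi^{-1}(\gamma(\mathcal D))-\|\zeta\|)$. Since $\|\zeta\|\le CH_t/\sqrt w$,
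$$\gamma\big((A_t(\beta)\cap A_{t-w}(\alpha))\setminus A_t(\alpha)\big)\le\gamma(\mathcal D)-\gamma(\mathcal D+\zeta)\le CH_tw^{0.49}=o(H_t/r).\tag{15}$$
Thus $d_t\le d_{t-w}+o(H_t/r)$. By (9), over a time $w$ the running maximum of $h$ at most doubles, up to an additive $\delta$. It starts at $\delta$, so $t_1\ge cw\log n=cL^{-0.3}$.

By (9) and (15), in one of the clusters the set $\mathcal S=A_{t_1}(\beta)\setminus A_{t_1-w}(\alpha)$ has measure at least $\eta/(2r)$. Take $t$ in the stated range. We may assume $h_t<\eta$. Lemma 5.5, with window $3L^{-1.9}$, shows that all but a negligible part of $\mathcal S$ stays below $\beta+CL^{-0.93}$ until $t$. Call this part $\mathcal S'$.

Lower these paths by the function that is zero until $t_1-w$, rises linearly to $CL^{-0.93}$ at $t_1$, and is constant afterwards. The resulting paths lie in $A_t(\beta)\setminus A_t(\alpha)$. The translation $\zeta'$ satisfies $\|\zeta'\|^2\le CL^{0.44}$. By Cauchy–Schwarz,
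$$d_t\ge\gamma(\mathcal S'-\zeta')\ge\gamma(\mathcal S')^2e^{-\|\zeta'\|^2}\ge e^{-\sqrt L}.$$
Now apply (9). ■

**Escaping the noise:** We now combine the two response bounds.

**Proposition 5.9** *W.h.p., Fig. 1 reaches a partition with $J\ge L^{0.4}-3$ within its first $n/6$ visits.*

**Proof:** Take $\tau$ small enough that $2\tau+1/(6+2\varepsilon)<1/6$, and work on the event of Proposition 5.4. All lower bounds below are asserted up to and including time $T$. They are positive, so they exclude $h_T\le0$.

Corollary 5.6 has two consequences.

**(A)** Let $w=L^{-2.1}$ if $r>L^{1.1}$, and $w=L^{-1.9}$ otherwise. Then $rw^{0.51}\to\infty$. If $h\ge H$ on $[t-2w,t)$, with $H\le2\eta$, $b_t\ge-H$ and $t^3\ge w$, then $h_t\ge2H$.

**(B)** Suppose that $h\ge\eta$ and $b_t\ge-\eta$ on an interval of length $500\tau^4$ inside $[\tau/2,1/6)$. Then $h_T\ge L^{0.2}\sqrt r$. To see this, use the window $w=\tau^4$. After each time $2w$, the lower bound grows by a factor $\sqrt L$, until it reaches $w^{10}$. This takes at most 200 steps. One more step would give $h\ge c(\tau)r>L^{0.2}\sqrt r$, so $T$ occurs before the interval ends.

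*Case $r>L^{1.1}$.* On $[0,\tau]$ we have $h_t\ge b_t\ge n^{-1/2}$. Starting at $\tau/4$, (A) raises this bound to $\eta$ in time $O(L^{-2.1}\log n)=o(1)$. Then (B) applies inside $[\tau/2,\tau]$.

*Case $r\le L^{1.1}$.* Let $\mathcal P$ be the set of times within $4L^{-1.9}$ of a bad block. Its length is $o(1)$. Define
$$H(t)=n^{-1/2}\exp\big(\lambda\,\big|[\tau/2,t]\setminus\mathcal P\big|\big).$$
For $t>\tau$ we have $H(t)\ge n^{-1/2+\tau}$, so $b_t\ge-o(H(t))$ at all times.

We show by induction that $h_t\ge H(t)$ up to the first time $t_1$ at which $h\ge\eta$. This is clear for $t\le\tau/2$. At a later time, the induction hypothesis gives $H(t)\le2\eta$. If $[t-S/\lambda,t]$ meets a bad block, then $H$ is constant on $[t-2L^{-1.9},t]$, and (A) applies.

Otherwise, $h_s\ge H(t)e^{-\lambda(t-s)}$ for $s<t$. Lemma 5.7 and (12) give
$$h_t\ge\Big((1-\epsilon_S-o(1))\frac{2r}{\sqrt{2\lambda}}-o(1)\Big)H(t).$$
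Since $4r^2/(2\lambda)\ge(6+4\varepsilon)/(6+2\varepsilon)>1$, a sufficiently large $S$ completes the induction.

It follows that $t_1\le\tau/2+1/(6+2\varepsilon)+o(1)$. Lemma 5.8 supplies a full window on which $h\ge e^{-\sqrt L}$. By induction, (A) maintains this bound, and it raises the bound to $\eta$ in a further time $O(L^{-1.4})$. Then (B) applies from time $t_1+\tau$.

*The forced moves are Hartigan's moves.* Before $T$, each winning score satisfies
$$\nu_t+\alpha(t)+h_t\ge-2/\sqrt6-o(1)+0.96+h_t\ge0.1+h_t.$$
For the first item of a pair, $\bar\sigma=0$. The left side of (4) is then $-g_i(t)-\sigma_i\mathbf 1^\top Y\sigma/n$. By Lemma 5.1(c) and (2), the last term is $o(1+h_t)$. The right side of (4) is at least $-o(1)$, so the item moves.

That move changes the left side for the second item by $o(1)+O(r/n)$. In both cases above, $r/n=o(1+h_t)$, so the second item moves too. Thus Fig. 1 follows the forced sweep until $T$, where $J\ge h_T^2/r-3\ge L^{0.4}-3$. Letting $\tau\to0$ completes the proof. ■

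**Reaching the true partition:** The remaining argument works for any scanning order.

**Proof of Theorem 4.2:** Return to the original coordinates, and put $\tilde W=PWP$. Since $J$ never decreases, all partitions after Proposition 5.9 have $J\ge L^{0.4}-3$.

For such a partition, let $q=(Pa)\cdot\sigma/n$, and label the clusters so that $q>0$. Let $a_\pm$ be the two cluster means of $a$, and let $a_*$ be their midpoint. Direct calculation gives
$$q=(1-\bar\sigma^2)\frac{a_+-a_-}2,\qquad a_*=\bar a-\frac{q\bar\sigma}{1-\bar\sigma^2},\qquad\Big|J-\frac{rq^2}{1-\bar\sigma^2}\Big|\le3.$$
The first and third relations imply $rq\ge L^{0.4}/2$. Since $a_-\le\bar a\le a_+$, (2) gives $|a_*|\le\frac12+o(1)$. If item $i$ is misclassified and does not satisfy (4), substitution yields
$$-z_i(\tilde W\sigma)_i\ge rq\big(1-|a_*|-o(1)\big)-6.\tag{16}$$

Consider a full sweep from $\sigma$ to $\sigma'$ during which $q$ keeps its sign. Let $e$ and $e'$ be the numbers of errors of $\sigma$ and $\sigma'$. Let $\sigma^{(i)}$ be the partition just after item $i$ is visited. Item $i$ does not satisfy (4) there, and
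$$(\tilde W\sigma^{(i)})_i=(T_1\sigma'+T_2\sigma)_i,$$
where $T_1$ and $T_2$ are the lower and strictly upper triangular parts of $\tilde W$ in the visiting order.

Both parts have norm $O(1)$, for every order. Indeed, split the order dyadically. The pieces of $W$ at depth $j$ lie in disjoint principal submatrices of size about $n2^{-j}$. By the bound following (2), they contribute $O(\sqrt{(j+1)2^{-j}})$, which is summable. The difference $\tilde W-W$ has bounded Frobenius norm.

Squaring (16) and summing over the errors of $\sigma'$ now gives $e'\le Cn/L^{0.8}=o(n)$. If also $e=o(n)$, then $q=1-o(1)$ and $a_*=o(1)$ throughout the sweep. Fix a small $\varepsilon'>0$, and let
$$\mathcal B=\{i:z_i(\tilde Wz)_i\le-(1-\varepsilon')r\}.$$
By (16), every error $i$ of $\sigma'$ outside $\mathcal B$ satisfies
$$|(T_1(\sigma'-z)+T_2(\sigma-z))_i|\ge\varepsilon'r/2.$$
Hence $e'\le|\mathcal B|+C(e+e')/(\varepsilon'r)^2$, and so
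$$e'\le2|\mathcal B|+e/r.\tag{17}$$
The algorithm terminates because every move lowers $D$. In its last sweep $\sigma'=\sigma$, so $e=e'=o(n)$, and (17) gives $e\le3|\mathcal B|$.

It remains to bound $|\mathcal B|$. By (2), $(\tilde Wz)_i=\sum_{j\ne i}W_{ij}z_j+O(\sqrt L)$. Given $z$ and the other rows of $\Xi$, this sum is a centered Gaussian. W.h.p. its variance is $1+o(1)$ for every $i$. Markov's inequality therefore gives, w.h.p.,
$$3|\mathcal B|\le ne^{-(1-4\varepsilon')r^2/2}.$$
Since $\varepsilon'$ is arbitrary, the error bound follows.

If $r^2\ge(2+\varepsilon)\log n$, then $\mathcal B=\emptyset$ for small $\varepsilon'$, and the output is the true partition. A global minimum is also a fixed point with $J\ge L^{0.4}-3$, so it too is the true partition.

Finally, if $r\le n$, then $|q|\ge L^{0.4}/(2n)$, while one move changes $q$ by $O(1/n)$. So $q$ never changes sign. After one full sweep, (17) divides the number of errors by at least $r$ in each further sweep. ■

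## 6 Discussion

In [Slonim *et al.*, 2013], Hartigan's method was proposed as a way to cope with many irrelevant features. Theorem 4.2 shows that, for two Gaussians whose direction of separation is unknown, it asymptotically tolerates as many as any estimator can. At a given separation, the guarantee of [Lederman *et al.*, 2026] allows $m$ of order $\Delta^4/n$, from any start. A random start and a greedy scan allow $m$ up to $n\Delta^4/(2\log n)$.

The two classical algorithms play complementary roles in this result. Lloyd's margins carry a large common bias, which prevents every move but leaves their ranking informative. Hartigan's criterion removes the bias. The ranking is needed only during the first sixth of the first sweep.

Our proof covers two equally likely Gaussian clusters with $m\ge n^{1+\varepsilon}$. The constant $3/2$ comes from a crude bound on the supply of improving moves and is probably not optimal. The proof does not cover the uniformly random scan, for which the heuristic of Section 4 suggests an initial growth rate of order $r$ rather than $r^2$. Whether later sweeps make up that difference remains open, as does the sharp threshold for $K>2$.
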